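# A Sharp Convexity Threshold for Classification under Nonlinear Performative Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier changes the data on which it is evaluated, and the resulting performative risk need not be convex even when the loss is. Cyffers, Pydi, Atif and Cappé proved convexity for linear shifts with a positive semidefinite matrix, and left nonlinear shifts open. We first characterize all distribution maps under which the risk of an affine classifier is convex for every convex non-increasing loss. We then study nonlinear shifts in a population whose members have different stakes in the outcome. Nonlinearity is measured by a number $\kappa\ge1$, which equals $1$ for linear shifts and is at most the condition number of the cost for best responses. For every law of the stakes, we find the exact threshold $\kappa^*$ up to which the risk is convex, whatever the data and the strength of the effect. For Pareto stakes of index $a$, it equals $(a+1)/(a-1)$. Convexity can hold even though every responding individual has a non-convex loss. For any $\kappa>\kappa^*$, convexity can fail, and reaching constant accuracy can require exponentially many deployments in the dimension. Finally, we show that with light-tailed stakes a strong performative effect can restore convexity.

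## 1 Introduction

People who are scored by a model have reasons to adapt to it. A loan applicant, for example, may rearrange their accounts once the lender's criteria are known, and will go further when the loan matters more. Perdomo et al. (2020) describe such feedback by letting the data distribution $\mathbb P_\theta$ depend on the deployed parameter $\theta$. The learner then seeks to minimize the *performative risk*
$$\mathrm{PR}(\theta)=\mathbb E_\theta[\ell(Z;\theta)].$$
Global guarantees for local methods such as that of Izzo et al. (2021) rest on the convexity of this function, which does not follow from that of $\ell$. See Kehrenberg et al. (2026) for a survey.

One line of work obtains convexity from the curvature of the loss. The general result of Miller et al. (2021) assumes a smooth, strongly convex loss, a mixture dominance condition and a weak performative effect. The strength of the effect is also the key parameter in the complexity results of Anagnostides et al. (2026) for stable points.

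A second line uses the structure of classification and allows effects of any strength. Cyffers et al. (2024, Theorem 2(b)) prove that, for a linear classifier and a convex non-increasing loss, the risk is convex when the unfavored class is shifted by $\Pi\theta$ with $\Pi$ positive semidefinite. They ask how this extends to nonlinear effects. The closest nonlinear result we know is due to Dong et al. (2018, Theorems 1 and 2), who treat best responses to convex, positively homogeneous costs. Both arguments show that the score of *each individual* is convex in $\theta$. This property is fragile: an arbitrarily small drop in the slope of the response destroys it.

Demand theory suggests looking at the population instead. Hildenbrand (1983) showed that a decreasing income density makes market demand monotone even when individual demand is not. Marhuenda (1995) and Quah (2000) allow more general densities, the latter by measuring the individual violations of monotonicity. We borrow from this literature the idea of integrating by parts against the population density. Our contributions are as follows.

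**(i) A characterization of convexity.** For an arbitrary distribution map, the risk is convex for all convex non-increasing losses if and only if the tail averages of the scores are convex (Theorem 1).

**(ii) Convexity under nonlinear shifts.** Our main result, Theorem 2, gives the exact amount of nonlinearity that a population tolerates, with no bound on the strength of the effect. The linear shifts of Cyffers et al. and the homogeneous costs of Dong et al. both belong to its extreme case $\kappa=1$. Theorem 3 gives further convexity results for a fixed loss and light-tailed stakes.

**(iii) Hardness beyond the threshold.** Any larger amount of nonlinearity can force $e^{\Omega(d)}$ deployments, even for the hinge or logistic loss and with noiseless feedback (Theorem 4).

We also correct the quadratic-loss part of the theorem of Cyffers et al. (Proposition 1).

## 2 Nonlinear Model for Performative Effects

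In this section, we describe the classification problem and define the two quantities that our main theorem compares.

### 2.1 Classification with Heterogeneous Stakes

Let $Z=(X,Y)\in\mathbb R^d\times\{0,1\}$. The classifier is $x\mapsto x^T\theta+b$, and the distribution $\mathbb P_\theta$ depends on $\theta$ only. A *monotone loss* is a convex non-increasing function $\Phi:\mathbb R\to\mathbb R$. We write $\Psi(s)=\Phi(-s)$, and $\Psi'$ denotes the right derivative.

Under $\mathbb P_\theta$, let $S_0(\theta)$ have the law of $X^T\theta$ given $Y=0$, and let $S_1(\theta)$ have the law of $-X^T\theta$ given $Y=1$.

**Assumption 1.** The probability $\rho=\mathbb P_\theta(Y=1)\in(0,1)$ does not depend on $\theta$, and the scores $S_0(\theta),S_1(\theta)$ are integrable.

The performative risk is
$$\mathrm{PR}(\theta,b)=\rho\,\mathbb E\,\Psi(S_1(\theta)-b)+(1-\rho)\,\mathbb E\,\Psi(S_0(\theta)+b)\in(-\infty,+\infty].$$
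We write $\mathrm{PR}(\theta)=\mathrm{PR}(\theta,0)$ for the risk without intercept studied by Cyffers et al.

Fix a growth exponent $q>1$. The main case is $q=2$, where the shift grows linearly.

**Assumption 2 (Shift with Stakes).** Under $\mathbb P_\theta$,
$$X|_{Y=1}\overset{d}{=}U_1,\qquad X|_{Y=0}\overset{d}{=}U_0+\Pi(\Gamma\theta),$$
where $\Pi:\mathbb R^d\to\mathbb R^d$ is measurable, the *stake* $\Gamma>0$ is independent of $U_0$, and $U_0$, $U_1$, $\Gamma^{q-1}$ are integrable.

**Assumption 3 (Convex Potential).** There is a convex $V:\mathbb R^d\to[0,\infty)$ with $V(0)=0$ such that, for every $\theta$, we have $\theta^T\Pi(\theta)=\theta^T\xi$ for some $\xi\in\partial V(\theta)$.

Taking $\Gamma\equiv1$ gives the shift model of Cyffers et al. Assumption 3 replaces positive semidefiniteness. Indeed, a linear shift with $\theta^T\Pi\theta\ge0$, symmetric or not, has potential $\theta^T\Pi\theta/2$.

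**Example 1 (Best Responses).** Let $c\ge0$ be a convex cost with $c(0)=0$ and superlinear growth. An individual who values a unit of score at $\Gamma$ chooses the displacement $w$ maximizing $\Gamma\theta^Tw-c(w)$. The maximizers form the set $\partial c^*(\Gamma\theta)$, so the potential is the conjugate $V=c^*$. Individual valuations of the outcome also appear in the model of Sundaram et al. (2023).

### 2.2 Measuring Nonlinearity and Heterogeneity

**Definition 1 (Distortion).** Let $V_t(\theta)=t^{-q}V(t\theta)$. The shift has *distortion at most* $\kappa\ge1$ if $\kappa V_t-V_s$ is convex for all $s,t>0$.

For $q=2$ and a smooth $\Pi=\nabla V$, this says that the Jacobian satisfies $\mathrm J\Pi(s\theta)\preceq\kappa\,\mathrm J\Pi(t\theta)$. Multiplying $\Pi$ by a positive constant leaves the distortion unchanged, so it places no limit on the strength of the effect.

The distortion is at most $\kappa$ whenever, for some $B$ that is positively homogeneous of degree $q$,
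$$V-B\quad\text{and}\quad\kappa B-V\quad\text{are convex}.\tag{1}$$
This follows from $\kappa V_t-V_s=\kappa(V-B)_t+(\kappa B-V)_s$. Hence linear shifts have distortion $1$ with $q=2$. So do best responses to homogeneous costs of degree $r>1$, with $q=r/(r-1)$. Best responses to *any* $\mu$-strongly convex, $\kappa\mu$-smooth cost have distortion at most $\kappa$, by taking $B=\|\cdot\|^2/(2\kappa\mu)$.

We now turn to the population. For a finite measure $\nu$ on $(0,\infty)$, define
$$A(\nu)=q\int t^{q-1}\,\nu(dt),\qquad R(\nu)=\sup\Big\{-\!\int\phi'\,d\nu:\ \phi\in C_c^\infty(0,\infty),\ 0\le\phi(t)\le t^q\Big\}.$$
If $\nu$ has a density $w$ of locally bounded variation, then $R(\nu)=\int t^q\,dw^+(t)$, where $dw^+$ is the positive part of the measure $dw$. Thus $R$ adds up the rises of the density, jumps included. Otherwise $R(\nu)=\infty$ (Appendix A.1).

**Definition 2 (Threshold).** Let $\nu_\tau$ be the law of $\Gamma$ restricted to $(\tau,\infty)$, without renormalization. The *threshold* of the population is
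$$\kappa^*=1+\inf\left\{\frac{A(\nu_\tau)}{R(\nu_\tau)}:\ \tau>0,\ \mathbb P(\Gamma>\tau)>0\right\}.$$

**Example 2 (Pareto Stakes).** Let $\Gamma$ have density $at^{-a-1}$ on $[1,\infty)$, with $a>q-1$. For $\tau\ge1$,
$$R(\nu_\tau)=a\tau^{q-1-a},\qquad A(\nu_\tau)=\frac{qa\,\tau^{q-1-a}}{a+1-q},$$
and $\nu_\tau=\nu_1$ for $\tau<1$. Therefore $\kappa^*=(a+1)/(a+1-q)$. For $q=2$, this equals $3$ at $a=2$ and $11$ at $a=1.2$, and it tends to infinity as $a\downarrow1$. In contrast, constant stakes and exponential stakes both give $\kappa^*=1$.

## 3 Convexity of Performative Risk

### 3.1 Arbitrary Distribution Maps

We begin with a criterion that needs no model of the performative effect. Let $F_{y,\theta}^{-1}$ be the quantile function of $S_y(\theta)$, and set
$$T_y(\alpha,\theta)=\int_{1-\alpha}^1F_{y,\theta}^{-1}(u)\,du,\qquad 0<\alpha<1.$$
Then $T_y/\alpha$ is the average signed score of the worst-classified fraction $\alpha$ of class $y$.

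**Theorem 1 (Characterization of Convexity).** *Under Assumption 1, the following are equivalent.*

*(a) $\mathrm{PR}(\theta,b)$ is jointly convex for every monotone loss.*

*(b) $T_y(\alpha,\cdot)$ is convex for every $y\in\{0,1\}$ and $\alpha\in(0,1)$.*

*Proof.* We use the classical identities (Ogryczak and Ruszczyński, 2002; Rockafellar and Uryasev, 2002)
$$T_y(\alpha,\theta)=\min_{t\in\mathbb R}\{\alpha t+\mathbb E(S_y(\theta)-t)_+\},\qquad \mathbb E(S_y(\theta)-t)_+=\sup_{0<\alpha<1}\{T_y(\alpha,\theta)-\alpha t\}.$$

Assume (a), and take $\Psi(s)=(s-n)_+$ and $b=n-t$. Then
$$\rho\,\mathbb E(S_1(\theta)+t-2n)_++(1-\rho)\,\mathbb E(S_0(\theta)-t)_+$$
is convex in $(\theta,t)$. The first term tends to zero as $n\to\infty$, so the second is jointly convex. Partial minimization preserves convexity, so the first identity shows that $T_0(\alpha,\cdot)$ is convex. Taking $b=t-n$ treats $T_1$.

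Assume (b). By the second identity, $\mathbb E(S_y(\theta)-t)_+$ is jointly convex. The mean $\mathbb ES_y(\theta)=\lim_{\alpha\to1}T_y(\alpha,\theta)$ is also convex. This proves (a) for $\Psi(s)=c+c_0s+\sum_{j=1}^kc_j(s-t_j)_+$ with $c_0,\dots,c_k\ge0$. Every convex non-decreasing $\Psi$ is an increasing limit of such functions, namely maxima of finitely many supporting lines. Monotone convergence concludes. ∎

This criterion is a form of stochastic convexity, in the spirit of Shaked and Shanthikumar (1988). It also shows the limits of a common shift $U_0+\Pi(\theta)$. When $U_0$ is constant, (b) forces $\theta^T\Pi(\theta)$ to be convex. So if everyone responds identically, the sufficient condition of Dong et al. (2018, Theorem 1) is necessary for (a) to hold for all data.

### 3.2 Nonlinear Shifts

When stakes differ, individual scores no longer need to be convex (see the proof in Appendix A.2).

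**Theorem 2 (Convexity up to the Threshold).** *Under Assumptions 1–3, suppose that the shift has distortion at most $\kappa^*$. Then $\mathrm{PR}(\theta,b)$ is jointly convex for every monotone loss.*

Since $\kappa^*\ge1$ for every population, this contains Theorem 2(b) of Cyffers et al. and the homogeneous-cost result of Dong et al. With Pareto stakes of index $a>1$, it covers every smooth, strongly convex cost whose condition number is at most $(a+1)/(a-1)$. Theorem 4 will show that, for every law of $\Gamma$, the constant $\kappa^*$ cannot be increased.

The reason is that the gain in score $\theta^T\Pi(t\theta)$ is the derivative of $V(t\theta)$ with respect to the stake $t$. It increases with $t$, so for given base features the worst-classified individuals are those with the highest stakes, whatever $\theta$ is. Averaging over them and integrating by parts removes the derivative. What remains is a signed combination of the convex functions $V_t$, in which the positive weight is at least $\kappa^*$ times the negative weight.

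**Example 3 (Two-Tier Response).** Let $d=1$, $q=2$, $\kappa>1$ and
$$\Pi(\theta)=\kappa\theta-(\kappa-1)(\theta-1)_+,$$
so that the response slows down once the easy changes are exhausted. By (1), the distortion is at most $\kappa$. An individual with stake $\gamma$ gains $\theta\,\Pi(\gamma\theta)$, which has a concave kink at $\theta=1/\gamma$. The logistic loss of *every* member of class $0$ is therefore non-convex, and no ridge penalty repairs it.

With Pareto stakes, Theorem 2 nevertheless gives a convex risk for $\kappa\le\kappa^*=(a+1)/(a-1)$. The threshold can be seen directly. For $0<\theta<1$,
$$\mathbb E[\theta\,\Pi(\Gamma\theta)]=\frac{\kappa a\theta^2-(\kappa-1)\theta^{a+1}}{a-1},$$
and the second derivative of this function tends to $a(\kappa^*-\kappa)$ as $\theta\uparrow1$.

**Remark 1 (Individual Costs and Shifts of Both Classes).** The proof conditions on everything but the stake and treats the classes separately. As long as Assumption 1 holds, the shift may therefore depend on $U_0$ and on other latent variables, provided these are jointly independent of $\Gamma$. Class $1$ may also move to $U_1-\Pi_1(\Gamma_1\theta)$, where $(\Pi_1,\Gamma_1)$ satisfies the same hypotheses.

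### 3.3 Light Tails and Strong Effects

Theorem 2 is uniform over losses and data, and this is why it allows no distortion for exponential stakes. For a given learning problem, more is true (see the proof in Appendix A.3). We write $\|v\|_H^2=v^THv$.

**Theorem 3 (Convexity for a Fixed Loss).** *Let Assumptions 1–3 hold with $q=2$ and distortion at most $\kappa$, and let $\Gamma$ have a density. Suppose that $V-\frac12\|\cdot\|_H^2$ is convex for a symmetric positive definite $H$. Let $\Phi$ be an $L$-Lipschitz monotone loss, with $L>0$, and set*
$$\omega=\frac1{L\,\mathbb E\Gamma}\,\mathbb E\left[\Gamma\,\Psi'\!\left(-\frac{\|U_0\|_{H^{-1}}^2}{4\Gamma}\right)\right]\in[0,1].$$
*Then $\mathrm{PR}(\theta)$ is convex in each of the following cases.*

*(a) The density is non-increasing on $(0,\infty)$ and $\kappa(1-\omega)\le1$.*

*(b) $\bar R=\sup_{\tau>0}R(\nu_\tau)$ is finite and $(\kappa-1)\bar R\le2\omega\,\mathbb E\Gamma$.*

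For the logistic loss, $\omega$ is always positive. Case (b) then allows some $\kappa>1$ for any data and any uniform, gamma or log-normal stakes.

Moreover, a stronger effect makes both conditions easier to meet. Replacing $\Pi$ by $\lambda\Pi$ replaces $H$ by $\lambda H$ and leaves $\kappa$ unchanged. As $\lambda\to\infty$, $\omega$ increases to $1$ for the hinge loss and to $1/2$ for the logistic loss. So, with a non-increasing density, *the hinge risk is convex for every smooth, strongly convex cost once the effect is strong enough*. The same holds for the logistic risk when $\kappa<2$.

### 3.4 The Quadratic Loss

The loss $\Phi(v)=(1-v)^2$ is not monotone. Theorem 2(a) of Cyffers et al. asserts convexity for this loss too, but its proof takes the square of a convex polynomial to be convex. This can fail. With $d=1$, $\rho=1/2$, $U_1=1$, $U_0=-4$ and $\Pi=1$, one finds $\mathrm{PR}(0)=1$ and $\mathrm{PR}(2)=\mathrm{PR}(4)=5$. For positive definite $\Pi$, the exact condition is as follows.

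**Proposition 1 (Quadratic Loss).** *Let $\Gamma\equiv1$ and $\Pi(\theta)=\Pi\theta$ with $\Pi$ symmetric positive definite. Let $U_0,U_1$ be square integrable, with means $\mu_0,\mu_1$. For the quadratic loss, $\mathrm{PR}(\theta)$ is convex if and only if*
$$Q:=\rho\,\mathbb E[U_1U_1^T]+(1-\rho)\operatorname{Cov}(U_0)\ \succeq\ (1-\rho)\Big(\tfrac12\|\mu_0\|_{\Pi^{-1}}^2-2\Big)\Pi.$$

*Proof.* With $\pi(\theta)=1+\mu_0^T\theta+\theta^T\Pi\theta$, we have $\mathrm{PR}(\theta)=\theta^TQ\theta-2\rho\mu_1^T\theta+\rho+(1-\rho)\pi(\theta)^2$. Half its Hessian is $Q+(1-\rho)(\nabla\pi\nabla\pi^T+2\pi\Pi)$. This matrix is smallest in the semidefinite order at the minimizer of $\pi$, where $\nabla\pi=0$ and $\pi=1-\|\mu_0\|^2_{\Pi^{-1}}/4$. ∎

## 4 Hardness beyond the Threshold

In this section, we show that $\kappa^*$ also marks the limit of efficient learning. We consider a learner who knows everything except $\Pi$. It chooses deployments adaptively, possibly at random, and each deployment of $\theta$ reveals the entire distribution $\mathbb P_\theta$. The proof of the next result is in Appendix A.4.

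**Theorem 4 (Exponential Lower Bound).** *Fix $q>1$, any law of $\Gamma$ with $\mathbb E\Gamma^{q-1}<\infty$, and any $\kappa>\kappa^*$. Let $\Phi$ be a Lipschitz monotone loss that is bounded below and satisfies $\Phi(1)<\Phi(0)$. There exist $\rho\in(0,1)$ and $\varepsilon>0$ with the following property. For every $d\ge2$, there are constant vectors $U_0,U_1$ and a finite family of shifts, satisfying Assumptions 1–3 with distortion at most $\kappa$, such that:*

*(a) $\mathrm{PR}(\theta)$ is non-convex for some shift in the family;*

*(b) for any learner that makes $n$ deployments and outputs $\hat\theta$, some shift in the family satisfies*
$$\mathbb P\Big(\mathrm{PR}(\hat\theta)\le\inf_\theta\mathrm{PR}(\theta)+\varepsilon\Big)\le(n+1)\,e^{-(d-1)/8}.$$

*For $q=2$, these shifts are best responses to costs with condition number at most $\kappa$.*

The minimizers in these instances lie in a ball whose radius does not depend on $d$, and the risk is bounded on that ball independently of $d$. For comparison, each deployment gives one value of the risk, and a convex function bounded by $C$ on a ball can be minimized over it to accuracy $\varepsilon$ from $\mathrm{poly}(d,\log(C/\varepsilon))$ values (Nemirovski and Yudin, 1983; Protasov, 1996). For such problems, the worst-case number of deployments is thus polynomial when $\kappa\le\kappa^*$ and exponential when $\kappa>\kappa^*$.

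The theorem applies in particular to the model of Cyffers et al., where $\Gamma\equiv1$. There, costs with condition number arbitrarily close to $1$ already produce hard instances.

## 5 Conclusion

We have shown that convexity of the performative risk is governed by the tail averages of the scores, so that it can hold for a population while failing for each responding individual.

For nonlinear shifts, the law of the stakes determines an exact threshold. Up to it, the risk is convex for all data, all monotone losses and all strengths of the effect. Beyond it, the optimum can be exponentially hard to find.

Two questions remain. We do not know the best constants in Theorem 3. Also, Theorem 4 counts deployments for an unknown shift, and does not settle the computational complexity when the shift is given.

## A Supplementary Material

Throughout, let $g(t,\theta)=\theta^T\Pi(t\theta)$ for $t>0$. By Assumption 3, this is a subgradient of the convex function $t\mapsto V(t\theta)$, which is minimized at $0$. Hence $g$ is nonnegative, non-decreasing in $t$, and equal to $\partial_tV(t\theta)$ wherever that derivative exists. We call $\phi\in C_c^\infty(0,\infty)$ *admissible* if $0\le\phi\le t^q$.

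### A.1 Averaging over Stakes

We first justify the description of $R$ in Section 2.2. Let $\Lambda(\phi)=-\int\phi'\,d\nu$ and suppose $R(\nu)<\infty$. Given a compact $K\subset(0,\infty)$, choose an admissible $\phi_0$ equal to $t^q/2$ on $K$. If $\phi$ is smooth, supported in $K$ and satisfies $|\phi|\le t^q/2$, then $\phi_0\pm\phi$ are admissible. So $|\Lambda(\phi)|\le R(\nu)-\Lambda(\phi_0)$.

The distributional derivative of $\nu$ is therefore a Radon measure, which means that $\nu$ has a density $w$ of locally bounded variation. For any such density, $\Lambda(\phi)=\int\phi\,dw$, and the supremum over admissible $\phi$ is $\int t^q\,dw^+$.

**Lemma 1 (Averaging).** *Let Assumption 3 hold with distortion at most $\kappa$.*

*(a) If $\kappa=1$, then $g(t,\theta)=qt^{q-1}V(\theta)$.*

*(b) If $A(\nu)$ and $R(\nu)$ are finite and $(\kappa-1)R(\nu)\le A(\nu)$, then $\theta\mapsto\int g(t,\theta)\,\nu(dt)$ is finite and convex.*

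*Proof.* The convex function $G=\kappa V-V_t$ vanishes at $0$, so $G(\theta)+G(-\theta)\ge0$. With $C_\theta=\kappa(V(\theta)+V(-\theta))$, this gives, for all $t>0$,
$$0\le V_t(\theta)\le C_\theta,\qquad 0\le g(t,\theta)\le\frac{V(2t\theta)-V(t\theta)}t\le2^qC_\theta\,t^{q-1}.\tag{2}$$

(a) Both $V_t-V$ and $V-V_t$ are convex and vanish at $0$, so $\ell_t=V_t-V$ is linear. Rescaling gives $V_{st}-V_s=s^{1-q}\ell_t$. By (2), the left side stays bounded at each $\theta$ as $s\to0$. Hence $\ell_t=0$, that is, $V(t\theta)=t^qV(\theta)$. Differentiating in $t$ proves the claim.

(b) Finiteness follows from (2), and we may assume $\nu\ne0$. Let $w$ be the right-continuous density of $\nu$, and put $\sigma^\pm(dt)=t^q\,dw^\pm(t)$. The measure $\sigma^+$ has mass $R=R(\nu)$.

Since $\int t^qw(t)\,dt/t<\infty$, there are sequences $a_n\downarrow0$ and $b_n\uparrow\infty$ along which $t^qw(t)\to0$. For locally absolutely continuous $F$,
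$$\int_{a_n}^{b_n}F'w\,dt=F(b_n)w(b_n)-F(a_n)w(a_n)-\int_{(a_n,b_n]}F\,dw.$$
Taking $F(t)=t^q$ and $n\to\infty$ shows that $\sigma^-$ has mass $N=A(\nu)+R$. In particular, $0<N<\infty$ and $N\ge\kappa R$. Taking $F(t)=V(t\theta)$ and using (2), we obtain
$$\begin{aligned}\int g(t,\theta)\,\nu(dt)&=\int V_t(\theta)\,\sigma^-(dt)-\int V_s(\theta)\,\sigma^+(ds)\\&=\frac1N\iint(\kappa V_t-V_s)(\theta)\,\sigma^-(dt)\,\sigma^+(ds)+\Big(1-\frac{\kappa R}N\Big)\int V_t(\theta)\,\sigma^-(dt).\end{aligned}$$
Both terms on the last line are nonnegative mixtures of convex functions. ∎

### A.2 Proof of Theorem 2

The stake is independent of $U_0$, and mixtures of convex functions are convex. It is therefore enough to treat constant features $U_0=u_0$ and $U_1=u_1$.

If $\kappa^*=1$, Lemma 1(a) shows that $u_0^T\theta+g(\Gamma,\theta)+b$ is convex in $(\theta,b)$ for each value of $\Gamma$. Composing with the convex non-decreasing $\Psi$ and taking expectations preserves convexity. The term of class $1$ is a convex function of an affine one.

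If $\kappa^*>1$, then for every $\tau>0$ we have $R(\nu_\tau)<\infty$ and $(\kappa^*-1)R(\nu_\tau)\le A(\nu_\tau)$. In particular, $\Gamma$ has no atoms. Given $\alpha\in(0,1)$, choose $\tau>0$ with $\mathbb P(\Gamma>\tau)=\alpha$. Since $g(\cdot,\theta)$ is non-decreasing, for every $\theta$ we have
$$T_0(\alpha,\theta)=\alpha\,u_0^T\theta+\int g(t,\theta)\,\nu_\tau(dt).$$
This is convex by Lemma 1(b). The function $T_1(\alpha,\theta)=-\alpha u_1^T\theta$ is linear, so Theorem 1 applies. ∎

### A.3 Proof of Theorem 3

The term of class $1$ is convex, so we consider $G(\theta)=\mathbb E\,\Psi(U_0^T\theta+g(\Gamma,\theta))$. Fix $\theta_0$, let $p$ be the density of $\Gamma$, and define
$$h(t)=L^{-1}\,\mathbb E\,\Psi'\big(U_0^T\theta_0+g(t,\theta_0)\big),\qquad\nu(dt)=h(t)p(t)\,dt.$$
The function $h$ is non-decreasing, with values in $[0,1]$. By the subgradient inequality for $\Psi$ and independence, there is an affine function $l$ such that
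$$G(\theta)\ge l(\theta)+L\int g(t,\theta)\,\nu(dt),$$
with equality at $\theta_0$. It suffices to show that the right side is convex, since $G$ is then a supremum of convex functions. We check the hypothesis of Lemma 1(b).

*Lower bound on $A(\nu)$.* The function $t\mapsto V(t\theta_0)-t^2\|\theta_0\|_H^2/2$ is convex and has nonnegative right derivative at $0$. Hence $g(t,\theta_0)\ge t\|\theta_0\|_H^2$, and completing the square gives
$$U_0^T\theta_0+g(t,\theta_0)\ge-\frac{\|U_0\|_{H^{-1}}^2}{4t}.$$
Thus $A(\nu)=2\,\mathbb E[\Gamma h(\Gamma)]\ge2\omega\,\mathbb E\Gamma$.

*Upper bound on $R(\nu)$.* Let $\tau(x)=\inf\{t>0:h(t)>x\}\in[0,\infty]$. Since $\Gamma$ has no atoms, $\nu=\int_0^1\nu_{\tau(x)}\,dx$. Let $\phi$ be admissible.

In case (a), take $p$ right-continuous. For $0<\tau<\infty$,
$$-\int\phi'\,d\nu_\tau=\phi(\tau)p(\tau)+\int_{(\tau,\infty)}\phi\,dp\le\tau^2p(\tau)\le2\,\mathbb E[\Gamma\mathbf 1_{\Gamma\le\tau}].$$
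The resulting bound extends to $\tau\in\{0,\infty\}$ by taking limits. Integrating over $x$ gives
$$R(\nu)\le2\,\mathbb E[\Gamma(1-h(\Gamma))]\le2(1-\omega)\,\mathbb E\Gamma.$$
The hypothesis of (a) is equivalent to $(\kappa-1)(1-\omega)\le\omega$, so $(\kappa-1)R(\nu)\le A(\nu)$.

In case (b), $-\int\phi'\,d\nu_\tau\le\bar R$ for all $\tau\in[0,\infty]$, again taking limits at the endpoints. So $R(\nu)\le\bar R$, and $(\kappa-1)R(\nu)\le A(\nu)$. ∎

### A.4 Proof of Theorem 4

We build a perturbation of a homogeneous potential that lowers the optimal risk. We then hide part of it in an unknown cone, in the manner of classical oracle lower bounds (Nemirovski and Yudin, 1983). All constants below are independent of $d$.

Put $\beta=(\kappa-1)/(\kappa+1)\in(0,1)$. Fix $\zeta\in C_c^\infty(\mathbb R)$ with values in $[0,1]$ and $\zeta=1$ on $[-1,1]$. Let $\zeta_k(t)=\zeta(k^{-1}\log t)$. Then $|t\zeta_k'(t)|+|t^2\zeta_k''(t)|=O(1/k)$ uniformly in $t>0$.

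**Step 1: a test function.** Since $\kappa>\kappa^*$, there are $\tau>0$ and an admissible $\phi$ such that
$$-(\kappa-1)\int\phi'\,d\nu_\tau>A(\nu_\tau)>0.$$
These quantities are right-continuous in $\tau$, so we may assume $\mathbb P(\Gamma=\tau)=0$. By dominated convergence,
$$\lim_{k\to\infty}\int(2\phi-t^q\zeta_k)'\,d\nu_\tau=2\int\phi'\,d\nu_\tau-A(\nu_\tau)<-\frac{A(\nu_\tau)}\beta.$$
For large $k$, we have $\zeta_k=1$ on the support of $\phi$, and so $|2\phi-t^q\zeta_k|\le t^q$. Choose $k$ large and $\beta_1\in(0,\beta)$ close to $\beta$. Then $\psi=\beta_1(2\phi-t^q\zeta_k)\in C_c^\infty(0,\infty)$ satisfies
$$|\psi(t)|\le\beta_1t^q,\qquad\mathbb E\big[(q\Gamma^{q-1}+\psi'(\Gamma))\mathbf 1_{\Gamma>\tau}\big]<0.\tag{3}$$

**Step 2: the data.** By the hypotheses on $\Phi$, the derivative $\Psi'$ tends to $0$ at $-\infty$ and to some $L\in(0,\infty)$ at $+\infty$. Let $h(t)=\Psi'(M(t^{q-1}-\tau^{q-1}))$. As $M\to\infty$, $h(\Gamma)\to L\mathbf 1_{\Gamma>\tau}$ almost surely. By (3) and dominated convergence, all large $M$ satisfy
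$$c_1:=-\mathbb E[h(\Gamma)(q\Gamma^{q-1}+\psi'(\Gamma))]>0,\qquad c_2:=\mathbb E[h(\Gamma)(q\Gamma^{q-1}-\tau^{q-1})]>0.$$
Fix such an $M$ for which $\Psi$ is almost surely differentiable at $M(\Gamma^{q-1}-\tau^{q-1})$. This excludes only countably many values, because $\Psi$ has countably many kinks and $\Gamma$ has countably many atoms, none at $\tau$.

Since $\Phi(1)<\Phi(0)$, there is $u\in(0,1)$ at which $\Phi$ is differentiable with $\Phi'(u)<0$. Define $\rho\in(0,1)$ and the features by
$$\rho\,u\,\Phi'(u)+(1-\rho)Mc_2=0,\qquad U_1=ue_1,\qquad U_0=-M\tau^{q-1}e_1.$$

Write $\theta=(r,z)\in\mathbb R\times\mathbb R^{d-1}$ and $B(\theta)=\|\theta\|^q/q$. Each potential below defines a shift through its gradient. For the potential $MB$, the risk is
$$\mathrm{PR}^0(\theta)=\rho\,\Phi(ur)+(1-\rho)\,\mathbb E\,\Psi\big(M(\Gamma^{q-1}\|\theta\|^q-\tau^{q-1}r)\big).$$
The subgradient inequalities for $\Phi$ and $\Psi$, together with $\|\theta\|^q\ge1+q(r-1)$, give
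$$\mathrm{PR}^0(\theta)-\mathrm{PR}^0(e_1)\ge\big(\rho u\Phi'(u)+(1-\rho)Mc_2\big)(r-1)=0.\tag{4}$$

**Step 3: the perturbation.** For an integer $j$ and $\delta>0$, set
$$W(s)=\tfrac12s^2\zeta_j(s/\delta),\qquad D(r,z)=r^{-2}\psi(r)\,W(\|z\|),$$
with $D=0$ when $r\le0$ or $z=0$. The function $D$ is smooth. On its support, both $r$ and $\|z\|$ lie in compact subsets of $(0,\infty)$.

The eigenvalues of $\nabla_z^2W(\|z\|)$ are among $W''(s)$ and $W'(s)/s$, where $s=\|z\|$. Both equal $\zeta_j(s/\delta)+O(1/j)$, uniformly in $s$ and $\delta$. Choose $\beta_1<\beta_2<\beta_3<\beta$. By (3), we can fix $j$ so large that $\zeta_j=1$ on the support of $\psi$ and $\|\nabla_z^2D\|\le\beta_2r^{q-2}$ for all $\delta$ and all $r>0$.

Now let $\delta\to0$. On the support of $D$, we have $\|z\|=O(\delta)$, $W=O(\delta^2)$ and $W'=O(\delta)$. So the other blocks of $\nabla^2D$ are $O(\delta)$ in operator norm. On the same set,
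$$\nabla^2B=\|\theta\|^{q-2}\Big(I+(q-2)\frac{\theta\theta^T}{\|\theta\|^2}\Big)=r^{q-2}\operatorname{diag}(q-1,I_{d-1})+O(\delta),$$
and the leading matrix is uniformly positive definite. Hence, for all small $\delta$,
$$-\beta_3\nabla^2B\preceq\nabla^2D\preceq\beta_3\nabla^2B\qquad\text{on }\mathbb R^d\setminus\{0\}.\tag{5}$$

For $\lambda\in[0,1]$, let $V^\lambda=M(B+\lambda D)$. Denote its risk by $\mathrm{PR}^\lambda$, and let $m(\lambda)=\inf\mathrm{PR}^\lambda$, which is finite. The risk $\mathrm{PR}^\lambda$ is the same function of $(r,\|z\|)$ in every dimension, so $m$ does not depend on $d\ge2$.

**Step 4: the perturbation lowers the risk.** Let $\theta=(1,z)$ with $\|z\|=\delta$. Then $D(t\theta)=\delta^2\psi(t)/2$. Under $V^1$, the score of an individual with stake $t$ is therefore
$$M(t^{q-1}-\tau^{q-1})+M\Big(t^{q-1}\big((1+\delta^2)^{q/2}-1\big)+\tfrac12\delta^2\psi'(t)\Big).$$
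The function $\Psi$ is Lipschitz, and it is almost surely differentiable at the first summand. By dominated convergence,
$$\mathrm{PR}^1(1,z)-\mathrm{PR}^0(e_1)=-\tfrac12(1-\rho)Mc_1\delta^2+o(\delta^2).$$
Fix $\delta$ so small that this is negative and (5) holds. By (4), $m(1)<m(0)$.

Since $D$ vanishes on the axis $z=0$, we also have $\mathrm{PR}^1(e_1)=\mathrm{PR}^0(e_1)>\mathrm{PR}^1(1,\pm z)$. Thus $\mathrm{PR}^1$ is not convex.

**Step 5: the family of shifts.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and has $\chi(1)=1$. For each unit vector $v\in\{\pm(d-1)^{-1/2}\}^{d-1}$, let
$$D_v(r,z)=\chi(v^Tz/\|z\|)\,D(r,z),$$
extended by zero at $z=0$. This is a fixed smooth function of $(r,\|z\|,v^Tz)$. On the support of $D$, these three arguments range over a fixed compact set, and their gradients and Hessians are bounded independently of $d$ and $v$. By the chain rule, $\pm\nabla^2D_v\preceq C\nabla^2B$ for some constant $C$.

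Choose a positive integer $J$ with $\beta_3+C/J\le\beta$, and put $\varepsilon=(m(0)-m(1))/(2J)$. By telescoping, some $\lambda\in\{0,1/J,\dots,1-1/J\}$ satisfies
$$m(\lambda+1/J)\le m(\lambda)-2\varepsilon.$$
Our family consists of $V^1$ and the potentials $V^{\lambda,v}=V^\lambda+MD_v/J$.

Let $V$ be any of these. The functions $V-(1-\beta)MB$ and $(1+\beta)MB-V$ have positive semidefinite Hessians away from the origin and equal $\beta MB$ near it. They are therefore convex. It follows that $V$ is convex with minimum $V(0)=0$. Since $(1+\beta)/(1-\beta)=\kappa$, condition (1) holds with the homogeneous function $(1-\beta)MB$, so the distortion is at most $\kappa$. The scores are integrable by (2). Together with Step 4, this proves (a).

For $q=2$, the potential $V$ is $(1-\beta)M$-strongly convex and $(1+\beta)M$-smooth. The cost $V^*$ thus has condition number at most $\kappa$.

**Step 6: the lower bound.** Let $\mathrm{PR}^{\lambda,v}$ be the risk for $V^{\lambda,v}$, and consider the cone $K_v=\{(r,z):v^Tz>\|z\|/2\}$.

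If $z$ is a nonnegative multiple of $v$, then $V^{\lambda,v}(t\theta)=V^{\lambda+1/J}(t\theta)$ for all $t>0$. The two potentials then give the same scores at $\theta$. Such points realize every value of $(r,\|z\|)$, so
$$\inf\mathrm{PR}^{\lambda,v}\le m(\lambda+1/J)\le m(\lambda)-2\varepsilon.$$
If $\theta\notin K_v$, then $\nabla D_v(t\theta)=0$ for all $t>0$. Deploying $\theta$ then yields the same distribution under $V^{\lambda,v}$ as under $V^\lambda$. In particular, $\mathrm{PR}^{\lambda,v}(\theta)\ge m(\lambda)$.

Fix the learner's random seed and run it on $V^\lambda$. This produces $n$ deployments and an output, none of which depends on $v$. Draw $v$ uniformly. By Hoeffding's inequality, each fixed point belongs to $K_v$ with probability at most $e^{-(d-1)/8}$.

If none of the $n+1$ points belongs to $K_v$, then by induction on the deployments the learner behaves identically on $V^{\lambda,v}$. Its output is then suboptimal by at least $2\varepsilon$. The success probability, averaged over the seed and $v$, is thus at most $(n+1)e^{-(d-1)/8}$. The same bound holds for at least one $v$, which proves (b). ∎
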